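# Exponential Lower Bounds for Networks That Are Monotonic Two Layers by Two Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

A deep network is monotonic if it is a stack of two-layer blocks that are each monotonic. This principle covers non-negative networks, min-max networks and networks certified block by block, whose weights may have any sign. We prove that it can cost exponential size. We construct a monotonic ReLU network with $N$ inputs, three hidden layers and polynomial size, together with a distribution on which stacks approximate it asymptotically no better than a constant does. The result holds at any depth, under two conditions. First, the size, weights and activations of the stack are at most $2^{N^\alpha}$, for an absolute constant $\alpha>0$. Second, the stack either has gradients with respect to its biases of norm at most $2^{N^\alpha/2}$, or is a ReLU stack in fixed-point arithmetic with fewer than $N^\alpha/3$ fractional bits. For the exact representation of a second polynomial-size target by ReLU stacks, we prove a lower bound $2^{N^{\Omega(1)}}$ with no condition on the weights or the gradients.

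*Keywords:* Monotonic network, Certified monotonicity, Lower bound, Bounded independence

## 1. Introduction

Raising an input of a monotonic network never lowers its output, which makes its decisions easier to explain. Wargnier-Dauchelle et al. [1] use this property for medical images. Monotonicity is hard to check for a whole deep network, so it is usually imposed piece by piece. One would like to know how much capacity is lost in this way.

The smallest pieces are single layers, with non-negative weights and increasing activations or with min and max units [2, 3, 4]. Liu et al. [5] take larger pieces to gain capacity. They stack two-layer blocks with weights of any sign, and certify each block on its input box by mixed-integer programming. In [1], monotonic two-layer blocks with a surjective first layer are shown to reduce to sign constraints. This is offered in support of the view that the difficulties of non-negative networks come from optimization rather than capacity. These works leave a basic question open. If a monotonic function has a small network, does it also have a small stack of monotonic two-layer blocks?

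The known lower bounds concern the layer-by-layer model. Mikulincer and Reichman [6] separate non-negative threshold networks from general ones, and Hertrich and Loho [7] treat non-negative and input-convex maxout networks. Non-negative layers also fall within monotone real circuits [8], and strong bounds are known for monotone Boolean circuits [9, 10, 11, 12]. These arguments rely on gates that split into simple monotonic operations. A certified block has unbounded fan-in and may be monotonic only through cancellations between its neurons. Depth hierarchies such as [13] do not apply either, since a stack may be much deeper than its target. To our knowledge, no superpolynomial lower bound was known for stacks.

In this work, we answer the question negatively. 1/ We construct a monotonic ReLU network with three hidden layers and polynomial size (Proposition 3.1). 2/ We prove that stacks of any depth, with size, weights and activations at most $2^{N^\alpha}$, have $L^1$ error $1/2-o(1)$ on it, the error of a constant. This requires that their gradients or their precision be bounded as stated in the abstract (Theorem 4.2 and Corollary 4.3). 3/ For exact representation by ReLU stacks, we remove all conditions on weights and gradients, using a deeper target (Theorem 4.4).

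The outer argument is Razborov's approximation method [9] with robust sunflowers [14]. The hard inputs are graphs of polynomials, as in Andreev [15], and the combination of sunflowers with bounded independence follows [11]. The new step is the treatment of a whole block. Its monotonicity allows us to add correlated noise to its inputs, after which each neuron becomes an average of rational functions. We show that the reciprocals involved have low degree, and that they can certify positivity. Related uses of noise and bounded independence appear in [16, 17, 18, 19].

## 2. Methodology

Section 2.1 defines the model and Section 2.2 the random inputs. Sections 2.3 to 2.5 develop the low-degree tools. Section 2.6 applies them to a single block.

### 2.1. Stacks of monotonic blocks

A *stack* is a sequence of units $h_1,\dots,h_m$ with compact intervals $J_1,\dots,J_m$. The first $N<m$ units are the inputs, with $J_i=[0,1]$. The others are

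$$h_i=\psi_i\big(g_i(h_1,\dots,h_{i-1})\big),\qquad g_i(z)=\sum_j\varphi_{ij}(w_{ij}\cdot z).$$

The function $\psi_i:\mathbb R\to J_i$ is non-decreasing, and the *block* $g_i$ is non-decreasing on the box $J_1\times\dots\times J_{i-1}$. The output is $F=h_m$. The weights $w_{ij}$ have arbitrary signs, and the $\varphi_{ij}$ need not be monotonic. In a *ReLU stack*, each $\varphi_{ij}$ has the form $s\mapsto a\,\mathrm{ReLU}(s+b)$.

The networks of [5] are ReLU stacks, with one unit per output of a block and $\psi_i$ the clipping to $J_i$. Non-negative layers with increasing activations, residual connections, max pooling and min pooling are also covered.

A stack is *$S$-bounded* if:

- $m\le S$, and each block has at most $S$ terms;
- $\|w_{ij}\|_1\le S$, $|\varphi_{ij}(0)|\le S$, and $\varphi_{ij}$ is $S$-Lipschitz;
- $J_i\subseteq[-S,S]$.

We write $F^\gamma$ for the output obtained when every $g_i$ is replaced by $g_i-\gamma$.

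### 2.2. Words, patterns and refinements

Let $n$ be a power of two and $\mathbb F$ the field with $q=n^3$ elements. Fix a set $\mathcal C\subset\mathbb F$ of $n$ *columns*. The inputs are indexed by the $N=n^4$ *cells* of $\mathcal C\times\mathbb F$, and a binary input is a set of cells.

A *word* $y\in\mathbb F^{\mathcal C}$ is identified with its graph. A random word is *$k$-wise independent* if any $k$ of its symbols are independent and uniform. The random set $X_\theta$ is obtained from a uniform word by keeping each column independently with probability $\theta$.

A function of sets is *$\ell$-local* if it has the form

$$A(x)=\max\{a(W):W\subseteq x,\ |W|\le\ell\}$$

for some real function $a$. It is then non-decreasing, and $x\mapsto A(x\cup W_0)$ is $\ell$-local for every $W_0$.

In the rest of Section 2, $t$ is an integer, at least $\log_2N$ and larger than an absolute constant. We set $R=t^3$ and $\delta=1/(32tR)$. All implicit constants are absolute.

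A *pattern* is an element $c\in\{0,*,1\}^{\mathcal C}$. A pair $\omega=(y,c)$ defines two sets:

$$\omega^-=\{(a,y_a):c_a=1\}\ \subseteq\ \omega^+=\{(a,y_a):c_a\ne0\}\ \subseteq\ y .$$

The random *refinement* $\omega'=(y,c')$ turns each star independently into $0$ with probability $\delta$, and into $1$ with probability $\delta$. Thus $\omega^-\subseteq\omega'^-\subseteq\omega'^+\subseteq\omega^+$. We put $T\Phi(\omega)=\mathbb E[\Phi(\omega')\mid\omega]$.

Let $\pi$ be the uniform law on patterns and $\pi'$ the law of $c'$ when $c\sim\pi$. The letter $\rho$ denotes either law. Under both, a star has probability at least $1/4$. Patterns are always independent of words.

A function of $\omega$ is *adapted* if it does not depend on $y_a$ when $c_a=0$. Functions of $(\omega^-,\omega^+)$ are adapted, and $T$ preserves this property.

### 2.3. Tame functions

A *polynomial of degree $d$* is a sum of functions that each depend on $c$ and on at most $d$ symbols of $y$. For fixed $c$, it is a combination of at most $(N+1)^d$ additive characters. If its coefficients are at most $L$ in modulus, it is therefore bounded by $L(N+1)^d$. This applies to the degree-$d$ part of a function bounded by $L$. It also applies to a polynomial $r$ with $\mathbb E_y|r|\le L$ for uniform $y$.

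A complex function $\Phi(\omega)$ is *$C$-tame* for $\rho$ if $|\Phi|\le2^{t^C}$ and the following holds. For every integer $b\ge t$, there is a polynomial $r$ of degree at most $b^C$, with $|r|\le2^{b^C}$, such that

$$\mathbb E|\Phi-r|\le2^{-b}$$

whenever $c\sim\rho$ and $y$ is $b^C$-wise independent. We call $r$ an *approximant at level $b$*. *Tame* means $C$-tame for an absolute constant $C$. The closure rules below are used a bounded number of times.

For a family $\mathcal F$ of sets of at most $t$ cells, let $I_{\mathcal F}(y)$ indicate that $y$ contains no member of $\mathcal F$. We say that $\Phi$ has *weight at most $L$* if, for every $c$, $\Phi(\cdot,c)$ is a combination of such indicators with coefficients of total modulus at most $L$.

Weights are submultiplicative, because $I_{\mathcal F}I_{\mathcal G}=I_{\mathcal F\cup\mathcal G}$, and $T$ does not increase them. If $A$ is $t$-local and $|A|\le2^t$, a decomposition into level sets shows that $A(\omega^-)$ and $A(\omega^+)$ have weight at most $3\cdot2^t$.

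We use Bazzi's theorem [20] in its sandwiching form. For a DNF $D$ with $M$ terms in uniform bits, there are polynomials $r_-\le D\le r_+$ of degree $O(\log^2(M/\varepsilon))$ with $\mathbb E(r_+-r_-)\le\varepsilon$.

**Proposition 2.1.**
*Assertion 1: Sums, products and conjugates of tame functions are tame. So is an integral of $C$-tame functions against a complex measure of total variation at most $2^{t^C}$.*

*Assertion 2: If $\Phi$ is tame for $\pi'$, then $T\Phi$ is tame for $\pi$.*

*Assertion 3: If $\Phi$ is $C$-tame, its expectations for uniform $y$ and for $b^C$-wise independent $y$ differ by at most $2^{1-b}$.*

*Assertion 4: A function of weight $2^{t^{O(1)}}$ is tame for both $\pi$ and $\pi'$.*

*Proof.* For a product of two $C$-tame functions, approximate the first at level $b_1=b+1+t^C$ and the second at level $b+1+b_1^C$. The product of the approximants has error at most $2^{-b}$. An integral is a finite combination of the same or smaller total mass, since all functions live in a finite-dimensional space. It suffices to approximate its terms at level $b+t^C$. Sums and conjugates are immediate.

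For Assertion 2, use $Tr$. For Assertion 3, the approximant has the same expectation in both cases.

For Assertion 4, write each symbol in binary. Then $1-I_{\mathcal F}$ is a DNF with at most $(N+1)^t\le2^{2t^2}$ terms. Its upper polynomial satisfies $\mathbb E|D-r_+|\le\mathbb E(r_+-r_-)\le\varepsilon$ as soon as the independence reaches the degree. It is bounded as explained above. Apply this to every indicator, for every $c$, with $\varepsilon$ equal to $2^{-b}$ divided by the weight. □

### 2.4. Reciprocals of smoothed functions

Let $\sigma$ be an assignment of values in $\{0,1\}$ to $|\sigma|$ of the stars of $\omega$, and let $\omega|\sigma$ be the result. Define

$$D_\sigma u(\omega)=\sum_{\sigma'\subseteq\sigma}(-1)^{|\sigma'|}u(\omega|\sigma').$$

We call $u$ *$K$-regular* if, for all $\omega$ and all $j\ge1$,

$$\sum_{|\sigma|=j}|D_\sigma u(\omega)|^2\le K^j|u(\omega)|^2 .$$

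The next statement is a form of the level inequalities for non-negative functions [21].

**Proposition 2.2.** *If $Q>0$ and $\max Q/\min Q\le2^L$ with $L>2$, then $TQ$ is $(4L/\delta^2)$-regular.*

*Proof.* Fix $\omega$. Fixing a star is the same as conditioning its refinement. Hence $D_\sigma TQ(\omega)=\mathbb E[Q(\omega')\chi_\sigma]$, where

$$\chi_\sigma=\prod_{(a,v)\in\sigma}\big(1-\delta^{-1}\mathbf 1[c'_a=v]\big).$$

Let $P=\sum_{|\sigma|=j}p_\sigma\chi_\sigma$ with $\sum p_\sigma^2=1$. The two factors attached to a column are centered, and their Gram matrix has eigenvalues $1/\delta$ and $1/\delta-2$. So $\|P\|_2\le\delta^{-j/2}$.

Hypercontractivity [21, Theorem 10.21] gives $\|P\|_L\le(L/\delta)^{j/2}\|P\|_2$ for a function of degree $j$ on a product space whose atoms have mass at least $\delta$ in each factor. By Hölder's inequality,

$$\mathbb E[QP]\le(\max Q)^{1/L}(\mathbb EQ)^{1-1/L}\|P\|_L\le2\,TQ(\omega)\,(\sqrt L/\delta)^j .$$

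Taking the supremum over $p$ concludes the proof. □

**Proposition 2.3.** *Let $u$ be adapted and $K$-regular, with $K\ge1$ and $|u|\ge\gamma>0$.*

*Assertion 1: For $j\ge1$, let $r$ be the part of $1/u$ of degree at most $d=\lceil64Kj^2\rceil$. For uniform $y$ and $c\sim\rho$, we have $\mathbb E|1/u-r|^2\le2^{-j}\gamma^{-2}$.*

*Assertion 2: If moreover $u$ is tame, $K\le t^{O(1)}$ and $\gamma\ge2^{-t^{O(1)}}$, then $1/u$ is tame.*

*Proof.* Put $v=1/u$ and $\nu_i=\max_\omega\big(\sum_{|\sigma|=i}|D_\sigma v(\omega)|^2\big)^{1/2}$. Induction on $|\sigma|$ gives the Leibniz rule

$$D_\sigma(uv)(\omega)=\sum_{\sigma'\subseteq\sigma}D_{\sigma'}u(\omega)\,D_{\sigma\setminus\sigma'}v(\omega|\sigma').$$

The left side vanishes for $\sigma\neq\emptyset$. Isolate the term $\sigma'=\emptyset$, divide by $u(\omega)$, and group the other terms by $l=|\sigma'|$. The Minkowski and Cauchy–Schwarz inequalities give, for $1\le i\le j$,

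$$\nu_i\le\sum_{l=1}^i\binom il^{1/2}K^{l/2}\nu_{i-l}\le\sum_{l=1}^i(jK)^{l/2}\nu_{i-l}.$$

By induction, $\nu_i\le(2\sqrt{jK})^i/\gamma$. In particular $\nu_j^2\le(4jK)^j\gamma^{-2}$.

For a set $U$ of $j$ columns, let $L_U=\prod_{a\in U}(\mathrm{Id}-\mathbb E_{y_a})$. If $c_a=0$ for some $a\in U$, then $L_Uv=0$, since $v$ is adapted. For the same reason, $L_Uv$ is unchanged if, in each column of $U$, we subtract from $v$ its value at $c_a=0$.

Suppose that $c$ has no zero on $U$, and let $\omega^*$ be $\omega$ with stars on $U$. The iterated difference just described is a signed sum of at most $2^j$ distinct terms $D_\sigma v(\omega^*)$, with $\sigma$ defined on $U$. The operator $L_U$ is a contraction, and $U$ consists of stars with probability at least $4^{-j}$. Therefore

$$\mathbb E|L_Uv|^2\le8^j\,\mathbb E\Big[\mathbf 1[U\text{ consists of stars}]\sum_{\sigma\text{ on }U}|D_\sigma v(\omega)|^2\Big].$$

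Summing over $U$ gives $\sum_U\mathbb E|L_Uv|^2\le8^j\nu_j^2$. In this sum, a character involving $i$ symbols is counted $\binom ij$ times. The mass above degree $d$ is thus at most

$$8^j\nu_j^2(j/d)^j\le2^{-j}\gamma^{-2}.$$

For Assertion 2, let $C$ be an integer bounding all the exponents in the hypotheses. Given $b\ge t$, take $j=2b+6t^C+2$ in Assertion 1. The degree of $r$ and $\log_2\max|r|$ are at most $b^{O(1)}$. For uniform $y$,

$$\mathbb E|1-ru|^2\le2^{-2b-2t^C-2}.$$

Now $|1-ru|^2=1-2\,\mathrm{Re}(ru)+|r|^2|u|^2$. Replace $u$ and $|u|^2$ by approximants at a level $b^{O(1)}$ that is high enough to absorb the factors $r$ and $|r|^2$. The result is a polynomial of degree $b^{O(1)}$. Hence $\mathbb E|1-ru|^2\le2^{-2b-2t^C}$ for every $b^{O(1)}$-wise independent $y$. For such $y$, we get $\mathbb E|1/u-r|\le2^{t^C}\mathbb E|1-ru|\le2^{-b}$. □

### 2.5. Transfer of positivity

Equality of expectations is not enough to follow a deep stack. We need a one-sided statement with an exponentially small failure probability.

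**Proposition 2.4.** *Let $\Phi$ be real, adapted and tame for $\pi'$, with $|\Phi|\le2^{6t}$. Suppose that $\Pr[\Phi<0]\le2^{1-t^2}$ for uniform $y$ and $c\sim\pi'$. Then there is an absolute constant $C$ such that, for $t^C$-wise independent $y$ and $c\sim\pi$,*

$$\Pr[T\Phi\le-2^{-2t}]\le2^{-2t}.$$

*Proof.* Put $\gamma=2^{-2t}$ and $\eta=2^{-14t}$, and write $\Phi=\Phi_+-\Phi_-$. Fix $\lambda\in[\gamma,2^{6t}]$ and let

$$u=T(\Phi_++\lambda),\qquad V=T\Phi+\lambda=u-T\Phi_- .$$

By Proposition 2.2, $u$ is $t^{O(1)}$-regular. Let $r$ be the polynomial of Proposition 2.3 with $j=t^2$. We have

$$1-rV=T\Phi_-/u+(1/u-r)V .$$

For uniform $y$, this gives $\mathbb E(1-rV)^2\le2^{O(t)-t^2}$. Also $\mathbb Er^2\le\gamma^{-2}$, because $r$ is an orthogonal projection of $1/u$.

Pointwise,

$$\mathbf 1[|V|\le\eta]\le2(1-rV)^2+2\eta^2r^2 .$$

The right side is tame for $\pi$, by Proposition 2.1. Assertion 3 of that proposition, at level $t^2$, gives for $t^C$-wise independent $y$

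$$\Pr[|T\Phi+\lambda|\le\eta]\le2\eta^2\gamma^{-2}+2^{O(t)-t^2}\le2^{2-24t}.$$

If $T\Phi\le-\gamma$, this event occurs for one of the at most $2^{20t+1}$ values $\lambda\in\gamma+\eta\mathbb N$ in $[\gamma,2^{6t}]$. The union bound gives $2^{3-4t}\le2^{-2t}$. □

### 2.6. Analysis of a single block

Let $A=(A_1,\dots,A_m)$ be $t$-local functions, with $m\le2^t$. We call $\omega$ *balanced* if, for every $j$,

$$\Pr[A_j(\omega'^-)=A_j(\omega^-)\mid\omega]\ge1/2 .$$

The following proof is an encoding argument in the style of the switching lemma [22].

**Proposition 2.5.** *For every fixed $y$ and for $c\sim\pi'$, the pair $\omega$ is unbalanced with probability at most $2^{-t^2}$.*

*Proof.* Fix $j$ and a value $v$ of $A_j$. With $y$ fixed, the condition $A_j>v$ is a monotone DNF $D$ of width at most $t$ in the set of columns present. Let $U_0=\{a:c_a=1\}$, and let $U_1,\dots,U_R$ be the corresponding sets for $R$ independent refinements of $\omega$. We bound the probability of the event

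$$D(U_0)=0,\qquad D(U_1)=\dots=D(U_R)=1 .$$

Condition on $U=\bigcup_iU_i$. Give a column $a\in U$ the label $\emptyset$ if $a\in U_0$, and the label $\{i:a\in U_i\}$ otherwise. The labels are independent. A given non-empty label $I$ has probability at most $\delta^{|I|}$, since a star is no more likely than a one under $\pi'$.

On the event, build a set $\Gamma$ as follows. While some term contained in $U$ avoids $\Gamma$, take the first such term, and add to $\Gamma$ its first column outside $U_0$. This column exists because $D(U_0)=0$. At the end, $\Gamma$ meets a term contained in each $U_i$ with $i\ge1$. So the labels of $\Gamma$ have total size at least $R$.

Given $U$, a run is described by listing, at each step, a position in a term and a non-empty label. The probability of the event is therefore at most

$$8^{-R}\sum_{h\ge1}\Big(t\big((1+8\delta)^R-1\big)\Big)^h\le8^{-R}.$$

If $\omega$ is unbalanced at $j$ and $A_j(\omega^-)=v$, the event has conditional probability at least $2^{-R}$. This situation thus has probability at most $4^{-R}$. Sum over at most $2^t$ indices $j$ and $2^{2t^2}$ values $v$. □

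**Proposition 2.6.** *There is an absolute constant $C_0$ with the following property. Let $g$ be a block of a $2^t$-bounded stack, and let $A$ be a vector of $t$-local functions with values in its box. If*

$$\Pr[g(A(X_{1/3}))<\tau]\le2^{-t^2},$$

*then every $t^{C_0}$-wise independent word $y$ satisfies*

$$\Pr[g(A(y))<\tau-2^{-t}]\le2^{-t}.$$

*Proof.* Write $g(z)=\sum_i\varphi_i(w_i\cdot z)$, a formula that makes sense on the whole space. On the box, $|g|\le2^{5t}$, so we may assume $|\tau|\le2^{5t}$.

*Adding noise inside the box.* Let $Z(\omega)=\big(A(\omega^-)+A(\omega^+)\big)/2$. Let $\mu$ and $\Sigma$ be the mean and covariance of $Z(\omega')$ given $\omega$. Define

$$z=\mu+\Sigma^{1/2}\mathcal G/\chi ,$$

where $\mathcal G$ is a standard Gaussian vector and $\chi^2$ is an independent chi-square variable with $2R-2$ degrees of freedom. A standard Gaussian vector of the plane divided by $\chi$ will be denoted by $\zeta$. Its density is $\frac{R-1}{\pi}(1+|\zeta|^2)^{-R}$. Hence $\Pr[|\zeta|>1/2]=(4/5)^{R-1}$ and $\mathbb E\zeta_1^2\le1$.

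Let $\omega$ be balanced. The variable $Z_j(\omega')$ lies in the interval $[A_j(\omega^-),A_j(\omega^+)]$, of some length $\Delta_j$. It lies in the lower half with probability at least $1/2$, by balance. It lies in the upper half with probability at least $1-t\delta\ge1/2$, namely when a set attaining $A_j(\omega^+)$ survives the refinement. So $\mu_j$ is at distance at least $\Delta_j/4$ from both ends, while $\Sigma_{jj}^{1/2}\le\Delta_j/2$.

It follows that $A(\omega^-)\le z\le A(\omega^+)$, except with probability $2^t(4/5)^{R-1}$. Moreover $\mathbb Eg(z)^2\le2^{10t}$. The monotonicity of $g$ and the Cauchy–Schwarz inequality give

$$g(A(\omega^-))-2^{-3t}\le\mathbb Eg(z)\le g(A(\omega^+))+2^{-3t}.\tag{1}$$

*Taming the neurons.* Fix a neuron $\varphi(w\cdot z)$, and put $P=w\cdot Z$ and $\eta=2^{-5t}$. Define

$$V=T(P^2)-(TP)^2+\eta^2,\qquad u_{\xi,\lambda}=T\big[(P-\xi)^2+\lambda^2+\eta^2\big]=V+(TP-\xi)^2+\lambda^2 .$$

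The variable $w\cdot z$ has the law of $TP+\sqrt{V-\eta^2}\,\zeta_1$. Replacing the square root by $\sqrt V$ changes $\mathbb E\varphi(w\cdot z)$ by at most $2^{-4t}$. The point $(TP,0)+\sqrt V\zeta$ has density $\frac{R-1}{\pi}V^{R-1}u_{\xi,\lambda}^{-R}$ at $(\xi,\lambda)$. Since $|P|\le2^{2t}$, it lies in the centered disk $\mathcal D$ of radius $2^{2t+3}$ whenever $|\zeta|\le1/2$. Consequently

$$G_\varphi(\omega)=\frac{R-1}{\pi}\int_{\mathcal D}\varphi(\xi)\,V^{R-1}u_{\xi,\lambda}^{-R}\,d\xi\,d\lambda$$

is within $2^{1-4t}$ of $\mathbb E\varphi(w\cdot z)$.

The function $V^{R-1}$ has weight $2^{O(tR)}$, so it is tame. On $\mathcal D$, the function $u=u_{\xi,\lambda}$ is adapted, has weight $2^{O(t)}$ and is at least $\eta^2$. It is $K$-regular with $K=t^{O(1)}$, by Proposition 2.2. For complex $s$ with $|s|=\eta^2/2$, we have $|u-s|\ge u/2$. So $u-s$ is $4K$-regular, and $1/(u-s)$ is tame by Proposition 2.3. Cauchy's formula

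$$u^{-R}=\frac1{2\pi\mathrm i}\oint_{|s|=\eta^2/2}\frac{ds}{s^R(u-s)}$$

involves a measure of total variation $2^{O(tR)}$. By Proposition 2.1, $u^{-R}$ is tame, and so is $G_\varphi$.

Let $G$ be the sum of the $G_\varphi$ over all neurons. It is adapted, tame for $\pi'$, and within $2^{1-3t}$ of $\mathbb Eg(z)$. By (1), every balanced $\omega$ satisfies

$$g(A(\omega^-))-2^{-2t}\le G(\omega)\le g(A(y))+2^{-2t}.\tag{2}$$

*Transferring the bound.* Put $\Phi=G-\tau+2^{-2t}$, so that $|\Phi|\le2^{6t}$. For uniform $y$ and $c\sim\pi'$, the set $\omega^-$ has the law of $X_{(1+\delta)/3}$, which contains a copy of $X_{1/3}$. The hypothesis, Proposition 2.5 and (2) give $\Pr[\Phi<0]\le2^{1-t^2}$. So Proposition 2.4 applies.

Now fix a word with $g(A(y))<\tau-2^{-t}$. By (2),

$$T\Phi(\omega)\le-2^{-t}+2^{1-2t}+2^{6t+1}\Pr[\omega'\text{ is unbalanced}\mid\omega].$$

By Proposition 2.5 and Markov's inequality, the last term is at most $2^{-2t}$ for at least half of the patterns $c\sim\pi$. For these patterns, $T\Phi\le-2^{-2t}$. Such words therefore have probability at most $2\cdot2^{-2t}\le2^{-t}$. □

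## 3. Hard instances

### 3.1. Data

Let $k=\lfloor\sqrt n/4\rfloor$. For a set of cells $x$, put $\beta(x)=0$ if $x$ is contained in the graph of a polynomial of degree less than $k$, and $\beta(x)=1$ otherwise. The function $\beta$ is monotonic.

A negative example $Y$ is the graph on $\mathcal C$ of a uniform polynomial of degree less than $k$. It is $k$-wise independent, and $\beta(Y)=0$.

A positive example is $X=X_\theta$ with $\theta=n^{-1/2}$. It has more than $k$ cells with probability $1-o(1)$. In that case, it lies on such a graph with probability at most $1/q$. Hence $\beta(X)=1$ with probability $1-o(1)$.

Errors are measured under the equal mixture of the laws of $X$ and $Y$.

### 3.2. Target networks

**Proposition 3.1.** *There is an explicit ReLU network $f$, with three hidden layers and with size and weights at most $N^{O(1)}$, that is non-decreasing on $\mathbb R^N$. It satisfies $|f(x)-\beta(x)|\le3/n$ for every set $x$ of at most $n$ cells.*

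*Proof.* We first handle binary inputs with two hidden layers, then restore monotonicity with a third.

*Binary inputs.* Let $d_a$ be the number of cells of $x$ in column $a$. Suppose first that all $d_a\le1$, so that $x=\{(a,y_a):a\in U\}$. By the parity checks of Reed–Solomon codes, $\beta(x)=0$ if and only if the polynomial

$$p(\lambda)=\sum_{a\in U}p_a(\lambda),\qquad p_a(\lambda)=y_a\prod_{a'\in U\setminus\{a\}}(a-a')^{-1}\sum_{0\le j<|U|-k}(a\lambda)^j,$$

is zero.

The value $p_a(\lambda)$ is determined by four linear forms in $x$:

- the count $d_a$;
- the total $\sum_{a'}d_{a'}$;
- the sum of the integer codes of the symbols present in column $a$;
- the sum $\sum_{a'\ne a}d_{a'}\log(a-a')$, where $\log$ is a discrete logarithm.

On all binary inputs, these forms are non-negative integers at most $N^{O(1)}$. They can be packed into one such form. Any function of one such form is computed by one hidden layer of polynomial size.

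For $\lambda,\lambda'\in\mathbb F$, let the first layer compute a number $o_a$ for each column. It equals $0$ if $d_a=0$, and $n+1$ if $d_a\ge2$. If $d_a=1$, it equals the trace $\mathrm{Tr}(\lambda'p_a(\lambda))\in\{0,1\}$, extended by some value in $\{0,1\}$ when another column holds several cells. The second layer outputs $1$ if $\sum_ao_a>n$, and twice the parity of $\sum_ao_a$ otherwise. Let $B$ be the average of these outputs over $(\lambda,\lambda')$.

If some $d_a\ge2$, then $B=1=\beta$. Otherwise, $B$ is the fraction of $\lambda$ with $p(\lambda)\ne0$. Since $\deg p<n$, we have on all binary inputs

$$\beta-n^{-2}\le B\le\beta .$$

*Real inputs.* Choose $\Lambda=N^{O(1)}$ that bounds $|B|$ on the cube. Let it also bound the number of pieces and the slopes of $B$ along any line parallel to an axis. Choose a prime $H$ between $10N^2\Lambda^2$ and twice this value. Number the cells $e=1,\dots,N$.

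Draw $v$ uniformly in $\{0,\dots,H-1\}$ and $s$ uniformly in $H^{-1}\mathbb Z\cap[0,H)$. With $\mathrm{clip}$ the projection on $[0,1]$, define for $z\in[0,1]^N$

$$\theta_e=(s+ve)\bmod H,\qquad r_e(z)=\mathrm{clip}\big((H-1)z_e+1-\theta_e\big),\qquad f_0(z)=\mathbb E_{s,v}B(r(z)).$$

Fix $e$ and the other coordinates, and take a generic value of $z_e$. The coordinate $r_e$ varies only when $\theta_e$ lies in $I_e=((H-1)z_e,(H-1)z_e+1)$. This interval contains $H$ of the $H^2$ grid points, and $\theta_e$ is uniform and independent of $v$.

As $\theta_e$ runs through $I_e$, each other $\theta_{e'}$ runs through the arc $I_e+v(e'-e)$ modulo $H$. For all but at most $5N$ values of $v$, every such arc avoids both $0$ and the closure of $I_{e'}$. All other coordinates of $r$ then stay constant and binary. The average of $\partial_eB$ over the grid points of $I_e$ is then a Riemann sum along an edge of the cube. It is within $\Lambda^2/H$ of the increment of $B$ on that edge, and this increment is at least $-n^{-2}$. Thus

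$$\partial_ef_0\ge-n^{-2}-\Lambda^2/H-5N\Lambda/H\ge-2n^{-2}.$$

So $f=f_0+2n^{-2}\sum_ez_e$ is non-decreasing on the cube. Replacing each $z_e$ by $\mathrm{clip}(z_e)$ extends it monotonically to $\mathbb R^N$. Each $r_e$ remains a piecewise linear function of one variable, computed by the additional hidden layer.

On a binary input, $r(x)=x$ except with probability $2N/H$. For $|x|\le n$, this gives $|f-\beta|\le n^{-2}+4N\Lambda/H+2/n\le3/n$. □

For exact representation we use the Lovász extension of $\beta$, defined on $[0,1]^N$ by

$$\hat f(z)=\int_0^1\beta(\{e:z_e>\tau\})\,d\tau .$$

It is non-decreasing, and $\hat f(z)>0$ exactly when $\beta$ accepts the support of $z$.

**Proposition 3.2.** *The function $\hat f$ is computed on $[0,1]^N$ by an explicit ReLU network of size $N^{O(1)}$ without biases.*

*Proof.* Sort the coordinates into $z_{(1)}\ge\dots\ge z_{(N)}\ge z_{(N+1)}=0$ with min and max gates, and put $\Delta_j=z_{(j)}-z_{(j+1)}$. Then

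$$\min\big(\Delta_j,\mathrm{ReLU}(z_e-z_{(j+1)})\big)=\Delta_j\mathbf 1[z_e\ge z_{(j)}].$$

Run a polynomial-size Boolean circuit for $\beta$ on these scaled bits, with $\min$, $\max$ and $u\mapsto\Delta_j-u$ as its gates. The sum of the outputs over $j$ is $\hat f(z)$. □

## 4. Results

Let $\alpha>0$ be a small absolute constant, and let $n$ be large. We put

$$S=2^{N^\alpha},\qquad\gamma=1/S,\qquad s=\lceil N^\alpha\rceil,\qquad t=s^3 .$$

We use the theorem of Frankston, Kahn, Narayanan and Park [23] in the following form. Suppose that a random set of size at most $n$ contains each fixed set $W$ with probability at most $\kappa^{|W|}$. Then a product random set of density $K_0\kappa\log n\le1$ contains a member of its support with probability at least $1/2$. Here $K_0$ is an absolute constant.

We choose $\alpha$ so that, for large $n$, both $t^{C_0}\le k$ and $3K_0t^2\log n\le n^{1/4}$.

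### 4.1. Approximation

The first statement is the usual robust sunflower step, written for real-valued functions.

**Proposition 4.1.** *Let $H$ be a non-decreasing function of sets of cells. Let $a(W)$ be the largest $\tau$ such that $\Pr[H(W\cup X_{1/3})\ge\tau]\ge1-2^{-t^2}$. Then, for every $\ell\ge0$,*

$$\Pr\Big[H(X)>\max_{W\subseteq X,\ |W|\le\ell}a(W)\Big]\le n^{-(\ell+1)/4}.$$

*Proof.* Suppose that this event $\mathcal B$ has probability $p>n^{-(\ell+1)/4}$. Put $\kappa=n^{-1/4}/q$. Choose an inclusion-maximal set $W$ with

$$\Pr[\mathcal B,\ W\subseteq X]\ge\kappa^{|W|}p .$$

The empty set satisfies this inequality. Since $\Pr[W\subseteq X]\le(\kappa n^{-1/4})^{|W|}$, we have $|W|\le\ell$.

Condition on $\mathcal B$ and $W\subseteq X$. By maximality, $X\setminus W$ satisfies the hypothesis of [23] with parameter $\kappa$. Take a union of $t^2$ independent product sets. It shows that a product set of density $1/(3q)$ contains a member of the support with probability at least $1-2^{-t^2}$.

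The same holds for $X_{1/3}$, as we see by replacing the columns one at a time. Indeed, the members of the support have at most one cell per column. With the other columns fixed, the event is therefore certain, or asks that the column meet some set of $j$ cells. This has probability at most $j/(3q)$ for the product set, and exactly $j/(3q)$ for $X_{1/3}$.

Every outcome $x\supseteq W$ in $\mathcal B$ has $H(x)>a(W)$. So $H(W\cup X_{1/3})>a(W)$ with probability at least $1-2^{-t^2}$. This contradicts the definition of $a(W)$. □

A small stack therefore ranks almost all negative examples at least as high as almost all positive ones, up to a tiny change of its biases.

**Theorem 4.2.** *For every $S$-bounded stack $F$, of any depth, there is a number $\tau_0$ such that*

$$\Pr[F^\gamma(X)>\tau_0]\le n^{-1/4}+1/S\qquad\text{and}\qquad\Pr[F(Y)<\tau_0]\le1/S .$$

*Proof.* We construct $2s$-local functions $A_i$ with values in $J_i$. For an input unit, $A_i$ is the input itself. For $i>N$, let $H_i=g_i(A_1,\dots,A_{i-1})$, and let $a_i$ be the function attached to $H_i$ in Proposition 4.1. Put

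$$B_i(x)=\max_{W\subseteq x,\ |W|\le2s}a_i(W),\qquad A_i=\psi_i(B_i-\gamma),\qquad\tau_0=\psi_m(a_m(\emptyset)-\gamma).$$

The function $A_i$ is $2s$-local because $\psi_i$ is non-decreasing.

*Positive examples.* By Proposition 4.1, we have $H_i(X)\le B_i(X)$ for all $i$, except with probability $S\,n^{-(2s+1)/4}\le1/S$. In that case, the units of $F^\gamma$ satisfy by induction

$$h_i^\gamma(X)\le\psi_i(H_i(X)-\gamma)\le A_i(X).$$

Proposition 4.1 with $\ell=0$ gives $H_m(X)\le a_m(\emptyset)$, except with probability $n^{-1/4}$. Outside both exceptions, $F^\gamma(X)\le\tau_0$.

*Negative examples.* Apply Proposition 2.6 to $g_i$, to the functions $A_j(\cdot\cup W)$ with $j<i$, and to $\tau=a_i(W)$. It gives $H_i(Y\cup W)\ge a_i(W)-\gamma$, except with probability $2^{-t}$. This holds for all $i$ and all $|W|\le2s$ simultaneously, except with probability

$$S(N+1)^{2s}2^{-s^3}\le1/S .$$

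Taking $W\subseteq Y$, we then get $H_i(Y)\ge B_i(Y)-\gamma$. By induction,

$$A_i(Y)\le\psi_i(H_i(Y))\le h_i(Y).$$

In particular $F(Y)\ge A_m(Y)\ge\tau_0$. □

**Corollary 4.3.** *Let $F$ be an $S$-bounded stack, of any depth, that satisfies one of the following conditions.*

1. *On binary inputs, $F^\eta$ is $\sqrt S$-Lipschitz as a function of $\eta\in[0,\gamma]$.*
2. *$F$ is a ReLU stack whose weights, biases and unit values are multiples of $2^{-b}$, for an integer $b$ with $0\le3b<N^\alpha$.*

*Then $\mathbb E|F-f|\ge1/2-o(1)$, whereas the constant $1/2$ has error $1/2+o(1)$.*

*Proof.* In case 1, $F-F^\gamma\le S^{-1/2}$. In case 2, the blocks take values in $2^{-3b}\mathbb Z$ on binary inputs. Precompose each $\psi_i$ with upward rounding to this grid. This leaves $F$ unchanged on binary inputs and gives $F^\gamma=F$ there.

In both cases, Theorem 4.2 gives $F(X)\le\tau_0+o(1)$ and $F(Y)\ge\tau_0$ with probability $1-o(1)$. With the same probability, $f(X)=1-o(1)$ and $f(Y)=o(1)$. The error is at least $\frac12\big((1-\tau_0)_++(\tau_0)_+\big)-o(1)$, up to a factor $1-o(1)$. This is at least $1/2-o(1)$. □

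Condition 1 holds when the gradient with respect to the output biases of the blocks has $\ell_1$ norm at most $\sqrt S$ along this shift. It also holds when the $\psi_i$ are 1-Lipschitz, the depth is $d$, and the blocks are $\Lambda$-Lipschitz for the sup norm with $\Lambda\ge2$ and $\Lambda^d\le\sqrt S$.

In particular, consider a network of [5] with $d$ blocks, and with widths, weights and biases at most $M$. It is $S$-bounded and satisfies condition 1 as soon as $M^{O(d)}\le S$. To approximate $f$ better than a constant does, by any fixed margin, it needs $d\log M=\Omega(N^\alpha)$.

### 4.2. Exact representation

**Theorem 4.4.** *Let $F$ be a ReLU stack with continuous piecewise linear $\psi_i$, arbitrary real weights and arbitrary depth. Suppose that the regions $\{F>0\}$ and $\{\hat f>0\}$ of $[0,1]^N$ coincide near the origin, as they do if $F=\hat f$. Then $F$ has $2^{\Omega(N^{\alpha/2})}$ units, or one of its blocks has that many neurons.*

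*Proof.* Let $M$ bound the number of units and the number of neurons per block. For $x\ge0$, let $h_i'(x)\ge0$ be the derivative of $h_i$ at the origin in direction $x$. The hypothesis and continuity give $F(0)=0$. For binary $x$, it follows that $\beta(x)=\mathbf 1[h_m'(x)>0]$.

Fix $i>N$. Earlier units that start at the top of their interval have derivative zero, and we discard them. The chain rule gives $h_i'=\lambda_iG(h')$, where $\lambda_i\ge0$ and $h'$ lists the derivatives of the remaining earlier units. Here

$$G(v)=w_0\cdot v+\sum_ja_j\,\mathrm{ReLU}(w_j\cdot v)$$

has at most $M$ neurons. It is positively homogeneous and non-decreasing on the non-negative orthant. So whether $G(v)>0$ depends only on the support of $v$.

Let $U$ be a minimal support on which $G>0$. We claim that every $U'\subseteq U$ with $|U'|\ge2$ equals $U\cap\mathrm{supp}(w_j)$ for some $j$.

Suppose that this fails for $U'$. Choose $v\ge0$ with support $U\setminus U'$ such that $w_j\cdot v\ne0$ whenever $\mathrm{supp}(w_j)$ meets $U\setminus U'$. These neurons are affine near $v$. Every other neuron ignores some coordinate of $U'$. For small $\varepsilon>0$, we therefore have

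$$\sum_{W\subseteq U'}(-1)^{|W|}G(v+\varepsilon\mathbf 1_W)=0 .$$

By minimality of $U$, the only non-zero term is the one with $W=U'$. This contradiction proves the claim.

Hence $2^{|U|}-|U|-1\le M$, and $|U|=O(\log M)$. Each indicator $\mathbf 1[h_i'>0]$ is thus a monotone DNF of width $O(\log M)$ in the earlier indicators. So $\beta$ has a monotone Boolean circuit of size $2^{O(\log^2M)}$.

Write each gate of this circuit as a sum followed by a threshold at a half-integer. This gives a stack that computes $\beta$ and is unchanged on binary inputs by the shift $\gamma$. It cannot be $S$-bounded, by Theorem 4.2, since $\beta(Y)=0$ and $\beta(X)=1$ with probability $1-o(1)$. Therefore $\log^2M=\Omega(N^\alpha)$. □

## 5. Conclusion

We showed that imposing monotonicity two layers by two layers can cost exponential size. For stacks with bounded size, weights and activations, and with bounded gradients or precision, this already happens for a monotonic target with three hidden layers and constant error. For exact representation by ReLU stacks, it happens with arbitrary real weights. The proofs use only the monotonicity of each block on its box. No improvement in the parametrization, initialization or certification of such blocks can therefore remove the gap.

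The results have limits. The data are synthetic, and the exponent $\alpha$ is small and not optimized. The approximation bound does not cover stacks that combine exponentially large gradients with high precision. The bounds concern the monotonic network alone, and say nothing about an unconstrained encoder placed before it as in [1]. Finally, the target $f$ is itself a single block of four layers, so stacks of three-layer blocks are the remaining open case.
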